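# Universal potentials for nonconvex variational and optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaslavski proved that most nonconvex optimal control problems have a solution when the whole integrand, including its dependence on the control, is allowed to vary. We show that it is enough to add a potential $g(t,x)$, and that one potential serves a whole class of problems. For every bounded continuous $g$ outside a $\sigma$-porous set, the functional $\int_\Omega [f(t,x,\nabla x)+g(t,x)]\,dt$ attains its minimum for all bounded domains, all Dirichlet data, and all lower semicontinuous integrands $f$ of growth $p\in(1,\infty)$ with a prescribed modulus of continuity in $(t,x)$. Every minimizing sequence is relatively compact in $W^{1,p}$. The dimensions are arbitrary, and no convexity or quasiconvexity is assumed. Analogous results hold for simple integrals $\int h(x')\,dt$ with $h$ lower semicontinuous and superlinear, and for Bolza problems with locally Lipschitz data, dynamics of linear growth, a compact control set and a free right endpoint. For constrained problems satisfying the Cesari growth condition and a coercivity condition in the control, a typical potential gives an optimal pair with a unique state; there the exceptional set depends on the problem.

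## 1. Introduction

The classical existence theorems of the calculus of variations and optimal control need convexity, or quasiconvexity, with respect to the derivative [11, 12]. Without it, minimizing sequences may oscillate more and more rapidly and fail to approach a minimizer. Sliding regimes in control and microstructure in elastic crystals [3] arise in this way.

Zaslavski [22, 23, 24] and Ioffe and Zaslavski [17] showed that this failure is exceptional in the sense of Baire category. Their proofs start from an almost optimal pair and add a term which penalizes deviations from its state and from its control or derivative. The perturbation therefore acts on the oscillating variable itself, and it is fitted to one problem with one set of boundary conditions. The same is true of the perturbations supplied by Stegall's principle [20] and of the recent results in [4, 15].

The introduction of [24] also recalls a stronger question. Can one choose a term which does not involve the derivative, so that a solution exists *whatever* the nonconvex part is? For the scalar functional $\int[g(x)+h(x')]\,dt$, Cellina and Mariconda [10] found a dense set of continuous functions $g$ which give existence for every $h$ of superlinear growth. Monteiro Marques and Ornelas [19] proved that the set of such $g$ is of the first category. Concave terms give existence for simple integrals [9]. Celada and Perrotta [8] obtained a density result for scalar multiple integrals, assuming that $h^{**}$ is affine on each component of $\{h^{**}<h\}$.

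We prove that, once $g$ may depend on the independent variable as well as on the state, the answer is positive for a *typical* $g$, in all dimensions and for vector-valued maps. The main result, Theorem 2.1, gives one set of potentials, with $\sigma$-porous complement, which works for all integrands of growth $p\in(1,\infty)$ with a prescribed modulus of continuity in $(t,x)$. Theorem 3.1 treats the setting of [10, 19]. Theorem 3.2 removes convexity, simultaneously, from Lipschitz control problems with a free right endpoint. Theorem 4.1 concerns a fixed constrained problem of the class considered in [24], under an additional coercivity condition in the control.

Genericity with respect to potentials was introduced by Mañé [18]. Bernard and Contreras [5] obtained one residual set of potentials for a finite-dimensional family of Lagrangians. In those papers the Lagrangians are strictly convex, and the issue is the number of minimizing measures.

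The idea of our proof is to cut narrow grooves in the potential along finitely many graphs on which a chosen partial derivative is large. A map whose corresponding derivative is small on average cannot spend much time in these grooves. If a minimizing sequence oscillates, its oscillations can be moved into the grooves at almost no cost, which contradicts minimality. That a rapidly varying potential can favor particular slopes is familiar from homogenization [6]. The point here is that finitely many grooves suffice for an infinite-dimensional family of problems.

Sections 2–4 contain the results. They follow from a variational principle stated in Section 5 and proved in Section 6. Its hypothesis is verified, and the results are proved, in Sections 7–10. Section 11 shows that several restrictions are necessary.

## 2. Variational problems with multiple integrals

Fix integers $m,n\ge1$. We write $\operatorname{mes}$ for Lebesgue measure and $\partial_j$ for $\partial/\partial t_j$. Let $\mathfrak G$ be the Banach space of bounded continuous functions $g:\mathbb R^m\times\mathbb R^n\to\mathbb R$, with the supremum norm $\|\cdot\|$. Its elements are called *potentials*.

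A set $\mathcal E\subset\mathfrak G$ is *porous* if there is $\alpha>0$ such that every ball of radius $r$ contains a ball of radius $\alpha r$ disjoint from $\mathcal E$. A countable union of porous sets is *$\sigma$-porous*. Its complement contains an everywhere dense $G_\delta$-set.

Fix a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(r)\to0$ as $r\to0$. We consider the following data:

- a bounded domain $\Omega\subset\mathbb R^m$, a number $p\in(1,\infty)$ and a map $\theta\in W^{1,p}(\Omega;\mathbb R^n)$;
- a closed subspace $V\subset W^{1,p}(\Omega;\mathbb R^n)$ which contains $W^{1,p}_0(\Omega;\mathbb R^n)$ and on which an inequality $\|v\|_{L^p}\le C\|\nabla v\|_{L^p}$ holds;
- a lower semicontinuous $f:\Omega\times\mathbb R^n\times\mathbb R^{mn}\to\mathbb R$ such that, for some $L>0$ and all values of the arguments,

$$L^{-1}|\xi|^p-L\le f(t,x,\xi)\le L(1+|x|^p+|\xi|^p),\tag{2.1}$$

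$$|f(t,x,\xi)-f(s,y,\xi)|\le L\,\omega(|t-s|+|x-y|)\,(1+|x|^p+|y|^p+|\xi|^p).\tag{2.2}$$

The choice $V=W_0^{1,p}$ gives the Dirichlet problem. Condition (2.2) is void if $f=f(\xi)$. The single modulus

$$\omega(r)=1/\log(e+1/r),\qquad \omega(0)=0,\tag{2.3}$$

covers all Hölder moduli $\min\{1,r^\alpha\}$ at once. For $g\in\mathfrak G$ consider the problem

$$\int_\Omega\big[f(t,x(t),\nabla x(t))+g(t,x(t))\big]\,dt\longrightarrow\min,\qquad x\in\theta+V.\tag{2.4}$$

**Theorem 2.1.** *There is a set $\mathfrak F\subset\mathfrak G$ with $\sigma$-porous complement, depending only on $m$, $n$ and $\omega$, such that for every $g\in\mathfrak F$ and all data $\Omega,p,\theta,V,f$ as above:*

1. *problem (2.4) has a solution;*
2. *every minimizing sequence has a subsequence which converges to a solution in the norm of $W^{1,p}$.*

In particular, every weak limit of a minimizing sequence solves the original problem. If $g\in\mathfrak F$ and $\epsilon>0$, the conclusions also hold for $\epsilon g$, because $f/\epsilon$ is an admissible integrand. Thus arbitrarily small multiples of one bounded function restore existence in all these problems.

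## 3. Simple integrals and Bolza problems of optimal control

In this section $m=1$. Let $T_1<T_2$ and $x_0,x_1\in\mathbb R^n$. Let $h:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be lower semicontinuous, with $h(\xi)/|\xi|\to\infty$ as $|\xi|\to\infty$. Consider, over absolutely continuous curves, the problem

$$\int_{T_1}^{T_2}\big[h(x'(t))+g(t,x(t))\big]\,dt\longrightarrow\min,\qquad x(T_1)=x_0,\quad x(T_2)=x_1.\tag{3.1}$$

**Theorem 3.1.** *For every $g$ outside a $\sigma$-porous subset of $\mathfrak G$ which depends only on $n$, every problem (3.1) with finite infimum has a solution. Each of its minimizing sequences has a subsequence converging in $W^{1,1}$ to a solution.*

Next let $N\ge1$ and let $U\subset\mathbb R^N$ be nonempty and compact. Let $H$ and $f$ be continuous on $[T_1,T_2]\times\mathbb R^n\times U$, with values in $\mathbb R^n$ and $\mathbb R$ respectively. Assume that both are Lipschitz in $(t,x)$ on bounded sets, uniformly in $u$, and that $|H|\le C(1+|x|)$. Let $\eta:\mathbb R^n\to\mathbb R$ be locally Lipschitz. Consider, over measurable controls, the problem

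$$\begin{gathered}\int_{T_1}^{T_2}\big[f(t,x,u)+g(t,x)\big]\,dt+\eta(x(T_2))\longrightarrow\min,\\ x'=H(t,x,u),\quad u(t)\in U\ \text{ a.e.},\qquad x(T_1)=x_0.\end{gathered}\tag{3.2}$$

**Theorem 3.2.** *For every $g$ outside a $\sigma$-porous subset of $\mathfrak G$ which depends only on $n$, every problem (3.2) has an optimal pair. The states of each minimizing sequence have a subsequence converging in $W^{1,1}$ to an optimal state.*

## 4. Generic well-posedness of problems with constraints

Let $m,n,N\ge1$ and let $\Omega\subset\mathbb R^m$ be a bounded domain. Let $M$ be a relatively closed subset of $\Omega\times\mathbb R^n\times\mathbb R^N$, and let $H:M\to\mathbb R^{mn}$ be continuous. A pair consisting of $x\in W^{1,1}(\Omega;\mathbb R^n)$ and a measurable $u:\Omega\to\mathbb R^N$ is *admissible* if

$$(t,x(t),u(t))\in M,\qquad \nabla x(t)=H(t,x(t),u(t))\quad\text{a.e.},\tag{4.1}$$

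and the following boundary condition holds. If $m>1$, then $x-\theta\in W_0^{1,1}$ for a given $\theta\in W^{1,1}$. If $m=1$ and $\Omega=(T_1,T_2)$, then $x(T_1)\in B_1$ and $x(T_2)\in B_2$ for given closed sets $B_1,B_2$.

Assume that $f:M\to\mathbb R\cup\{\infty\}$ has these properties:

- (i) $f$ is measurable for the product of the Lebesgue $\sigma$-algebra in $t$ and the Borel $\sigma$-algebra in $(x,u)$;
- (ii) $f$ is lower semicontinuous in $(x,u)$ for a.e. $t$;
- (iii) (the Cesari condition) for each $\epsilon>0$ we have $|H|\le\psi_\epsilon(t)+\epsilon f$ on $M$, with some nonnegative $\psi_\epsilon\in L^1(\Omega)$;
- (iv) for a.e. $t$ and all $r>0$, the set $\{(x,u):(t,x,u)\in M,\ |x|\le r,\ f(t,x,u)\le r\}$ is bounded.

Conditions (i)–(iii) are those of [24, Section 4]. Some condition like (iv) is needed because a potential does not act on $u$, as the example $H=0$, $f=e^{-u}$ shows.

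The cost of an admissible pair is $\int_\Omega[f(t,x,u)+g(t,x)]\,dt$. If $m=1$ we may add $\eta(x(T_1),x(T_2))$, with $\eta$ lower semicontinuous and bounded below.

**Theorem 4.1.** *Fix the data above, and assume that some admissible pair has finite cost. For every $g$ outside a $\sigma$-porous subset of $\mathfrak G$, which depends on the data:*

1. *there is an optimal pair $(\bar x,\bar u)$;*
2. *the states of every minimizing sequence converge to $\bar x$ in the norm of $W^{1,1}$.*

*In particular, the optimal state is unique. If $H$ is injective in $u$, so is the optimal pair.*

With $H(t,x,u)=u$, this applies to any lower semicontinuous superlinear stored energy in nonlinear elasticity, including energies which are infinite for $\det\nabla x\le0$.

## 5. Generic variational principle

A *problem* is a quadruple $(\Omega,X,X_0,I)$. Here $\Omega\subset\mathbb R^m$ is a bounded domain, $X_0\subset X\subset W^{1,1}(\Omega;\mathbb R^n)$, $X\neq\emptyset$, and $I:X\to\mathbb R$ is bounded below. Write $g[x](t)=g(t,x(t))$ and set

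$$I_g(x)=I(x)+\int_\Omega g[x]\,dt.$$

A sequence is *minimizing* if $I_g(x^k)\to\inf_XI_g$. The set $X_0$ serves only to record a priori bounds.

A *test* is a tuple $\sigma=(D,i,j,a,b,\kappa)$. Here $D\subset\mathbb R^m$ is an open coordinate cube with rational vertices, $1\le i\le n$, $1\le j\le m$, and $a,b,\kappa$ are rational numbers with $b,\kappa>0$. There are countably many tests. Given a test, a map $x$ of class $W^{1,1}$ on $D$ is called *flat* if

$$\int_D(\partial_jx_i-a)^+\,dt\le b\kappa,\tag{5.1}$$

and *steep* if

$$\operatorname{mes}\{t\in D:\partial_jx_i(t)>a+2b\}\ge33\kappa.\tag{5.2}$$

Let $Y$ be a finite set of scalar functions in $W^{1,1}(D)$. A sequence of maps $z^l$ *follows* $Y$ if the components $z_i^l$ converge in measure on $D$ to a function $\bar z$ such that

$$\operatorname{mes}\bigcup_{y\in Y}\{t\in D:\ \bar z(t)=y(t),\ \partial_jy(t)>a+b\}\ge8\kappa.\tag{5.3}$$

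We impose the following hypothesis on a family $\mathcal A$ of problems.

**(H)** For each test $\sigma$, each $g_0\in\mathfrak G$ and each $\tau>0$ there is a finite set $Y\subset W^{1,1}(D)$ with the following property. Let $(\Omega,X,X_0,I)\in\mathcal A$ with $\bar D\subset\Omega$, and let steep maps $x^k\in X_0$ converge weakly in $W^{1,1}$ to a flat map. Then for each sufficiently large $k$ there is a sequence $\{z^l\}\subset X$ which follows $Y$ and satisfies

$$\limsup_{l\to\infty}I_{g_0}(z^l)\le I_{g_0}(x^k)+\tau.\tag{5.4}$$

**Theorem 5.1.** *Suppose that $\mathcal A$ satisfies (H) and that the measures of its domains are bounded. Then every $g$ outside a $\sigma$-porous subset of $\mathfrak G$ has the following property. For each problem in $\mathcal A$, every minimizing sequence of $I_g$ which lies in $X_0$ and converges weakly in $W^{1,1}$ converges in norm.*

For a single problem, no structural assumption is needed.

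**Corollary 5.2.** *Let $I$ be any real functional, bounded below, on a nonempty set $X\subset W^{1,1}(\Omega;\mathbb R^n)$. For every $g$ outside a $\sigma$-porous set, each weakly convergent minimizing sequence of $I_g$ converges in norm.*

*Proof.* We check (H) for the problem $(\Omega,X,X,I)$. We may assume that $\bar D\subset\Omega$ and that $X$ has steep elements. Choose a steep $y\in X$ which minimizes $I_{g_0}$ among the steep elements up to an error $\tau$. Take $Y=\{y_i|_D\}$ and $z^l=y$. □

## 6. Auxiliary lemmas and proof of Theorem 5.1

**Lemma 6.1.** *Suppose that $x^k\to x$ weakly in $W^{1,1}(\Omega;\mathbb R^n)$ but not in norm. Then there is a test with $\bar D\subset\Omega$ for which $x$ is flat and infinitely many $x^k$ are steep.*

*Proof.* The sequences $x^k$ and $\nabla x^k$ are equi-integrable. By Rellich's theorem on interior cubes, $x^k\to x$ in measure, and hence in $L^1$. Pass to a subsequence for which $\|\nabla x^k-\nabla x\|_{L^1}$ is bounded away from zero and $\nabla x^k$ generates a Young measure $(\nu_t)$; see [2]. The barycenter of $\nu_t$ is $\nabla x(t)$.

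If almost every $\nu_t$ were a Dirac mass, the gradients would converge in measure, and hence in $L^1$. So $\nu_t$ is not a Dirac mass on a set of positive measure. At each such point some marginal of $\nu_t$ has mass strictly to the right of its mean. By countability, there are $i,j$ and rational numbers $a$, $b>0$, $c>0$ such that

$$\partial_jx_i(t)<a,\qquad \pi(t):=\nu_t\{\xi:\xi_{ij}>a+2b\}>33c$$

on a set of positive measure.

Take a point of this set which is a Lebesgue point of both $\pi$ and $(\partial_jx_i-a)^+$. Let $D$ be a sufficiently small rational cube containing it, and put $\kappa=c\operatorname{mes}D$. Then (5.1) holds and $\int_D\pi\,dt>33\kappa$. Since $\{\xi_{ij}>a+2b\}$ is open,

$$\liminf_k\operatorname{mes}\{t\in D:\partial_jx_i^k>a+2b\}\ge\int_D\pi\,dt>33\kappa.\qquad\square$$

The next lemma constructs the grooves.

**Lemma 6.2.** *For each test and each finite $Y\subset W^{1,1}(D)$ there is $G\in\mathfrak G$, with $0\le G\le1$ and $G(t,\cdot)=0$ for $t\notin D$, such that*

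$$\int_DG[x]\,dt\le2\kappa\quad\text{for every flat }x,\tag{6.1}$$

$$\liminf_l\int_DG[z^l]\,dt\ge7\kappa\quad\text{whenever }\{z^l\}\text{ follows }Y.\tag{6.2}$$

*Proof.* Let $Y=\{y_1,\dots,y_R\}$, and fix representatives of these functions and their derivatives. Set

$$F_r=\{\partial_jy_r>a+b\},\qquad E_r=F_r\setminus\bigcup_{s<r}\{t\in F_s:y_s(t)=y_r(t)\}.$$

The graphs of the functions $y_r|_{E_r}$ are pairwise disjoint. They have the same union as the graphs of the $y_r|_{F_r}$.

A Sobolev function agrees, together with its gradient, with a $C^1$ function outside a set of arbitrarily small measure [16, Section 6.6]. Hence there are $\bar y_r\in C^1(\mathbb R^m)$ and compact sets $K_r\subset E_r$ such that

$$\bar y_r=y_r\ \text{ and }\ \partial_j\bar y_r>a+b\ \text{ on }K_r,\qquad\sum_r\operatorname{mes}(E_r\setminus K_r)\le\kappa.\tag{6.3}$$

The graphs of the $\bar y_r|_{K_r}$ are disjoint compact sets. Choose $P_r\subset D$, a finite union of nonoverlapping closed coordinate cubes, with $K_r\subset\operatorname{int}P_r$. Take $P_r$ so close to $K_r$ that $\partial_j\bar y_r>a+b$ on $P_r$ and the graphs of the $\bar y_r|_{P_r}$ are still disjoint. For small $\rho>0$ the open sets

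$$O_r=\{(t,s):t\in\operatorname{int}P_r,\ |s-\bar y_r(t)|<\rho\}$$

are pairwise disjoint.

Let $\gamma:\mathbb R^{m+1}\to[0,1]$ be continuous, equal to $1$ on the graphs of the $\bar y_r|_{K_r}$, and equal to $0$ outside $\bigcup_rO_r$. Put $G(t,x)=\gamma(t,x_i)$. Then (6.2) follows from (5.3), (6.3) and bounded convergence.

Let $x$ be flat. The sets $S_r=\{t:(t,x_i(t))\in O_r\}$ are pairwise disjoint. The Sobolev function

$$\phi_r=\max\{-\rho,\min\{\rho,\bar y_r-x_i\}\}$$

satisfies $|\phi_r|\le\rho$ and $\partial_j\phi_r=\mathbf 1_{S_r}\partial_j(\bar y_r-x_i)$ a.e. in $P_r$. Integrating in the direction $t_j$ over each cube of $P_r$ gives

$$\int_{S_r}\partial_j(\bar y_r-x_i)\,dt\le C_r\rho,$$

where $C_r$ depends only on $P_r$. Therefore

$$b\operatorname{mes}S_r\le\int_{S_r}(\partial_j\bar y_r-a)\,dt\le C_r\rho+\int_{S_r}(\partial_jx_i-a)^+\,dt.$$

Sum over $r$ and use (5.1). If $\rho$ is chosen with $\rho\sum_rC_r\le b\kappa$, we obtain $\sum_r\operatorname{mes}S_r\le2\kappa$. This proves (6.1). □

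*Proof of Theorem 5.1.* Let $\operatorname{mes}\Omega\le L$ throughout $\mathcal A$. For a test $\sigma$, let $\mathcal E_\sigma$ be the set of all $g$ with the following property: for some problem in $\mathcal A$ with $\bar D\subset\Omega$, the functional $I_g$ has a minimizing sequence of steep elements of $X_0$ which converges weakly to a flat map. By Lemma 6.1, it suffices to show that each $\mathcal E_\sigma$ is porous.

Let $g_0\in\mathfrak G$ and $\epsilon>0$. Take $Y$ from (H) with $\tau=\epsilon\kappa$, and take $G$ from Lemma 6.2. Put $\alpha=\min\{1,\kappa/(2L)\}$. We claim that the ball

$$\|g-(g_0-\epsilon G)\|\le\alpha\epsilon\tag{6.4}$$

misses $\mathcal E_\sigma$. This ball lies within distance $2\epsilon$ of $g_0$, so the claim proves porosity.

Suppose that $g\in\mathcal E_\sigma$ satisfies (6.4), and let $x^k\rightharpoonup x$ be a corresponding sequence. Since $x^k\to x$ in measure, (6.1) shows that for large $k$

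$$\int_DG[x^k]\,dt\le3\kappa,\qquad I_g(x^k)\le\inf_XI_g+\epsilon\kappa.$$

Fix such a $k$ for which (H) supplies a sequence $z^l$. By (5.4), (6.2) and (6.4),

$$\begin{aligned}\limsup_lI_g(z^l)&\le I_{g_0}(x^k)+\epsilon\kappa-7\epsilon\kappa+\tfrac12\epsilon\kappa,\\ I_{g_0}(x^k)&\le I_g(x^k)+3\epsilon\kappa+\tfrac12\epsilon\kappa.\end{aligned}$$

Hence $\limsup_lI_g(z^l)\le\inf_XI_g-\epsilon\kappa$. This is impossible because $z^l\in X$. □

## 7. Preliminary results for hypothesis (H)

We will repeatedly use the following consequence of Chebyshev's inequality and uniform continuity on compact sets. For fixed $g_0\in\mathfrak G$ and a bounded measurable set $\Delta\subset\mathbb R^m$,

$$\int_\Delta|g_0[z]-g_0[x]|\,dt\to0\quad\text{as }\|z-x\|_{L^1(\Delta)}\to0,\tag{7.1}$$

uniformly for $x$ in bounded subsets of $L^1(\Delta)$.

Write $F[x](t)=F(t,x(t),\nabla x(t))$ for a function $F$ of $(t,x,\xi)$. For an integer $L\ge2$, let $\mathcal A_L$ be the family of problems

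$$X=\theta+V,\qquad X_0=\{x\in X:\|x\|_{W^{1,p}}\le L\},\qquad I(x)=\int_\Omega f[x]\,dt,$$

with data as in Section 2 which satisfy $\operatorname{mes}\Omega\le L$, $1+1/L\le p\le L$, inequality (2.2) with this $L$, and

$$L^{-1}|\xi|^p\le f(t,x,\xi)\le L(1+|x|^p+|\xi|^p).\tag{7.2}$$

Fix $L$ and a test $\sigma$, and consider only the problems with $\bar D\subset\Omega$. In this section and the next, $C$ denotes constants depending only on $m,n,L,\sigma$. A *piecewise affine* map is a continuous map which is affine on each simplex of a finite triangulation of $\bar D$.

Define

$$Qf(t,x,\xi)=\inf\Big\{\int_{(0,1)^m}f(t,x,\xi+\nabla\phi(s))\,ds:\ \phi\in W_0^{1,\infty}((0,1)^m;\mathbb R^n)\Big\}.\tag{7.3}$$

Jensen's inequality gives $L^{-1}|\xi|^p\le Qf\le f$. For a nonnegative, locally bounded Borel function of $\xi$, formula (7.3) defines a quasiconvex function [12, Theorem 6.9]. A finite quasiconvex function is convex in each entry $\xi_{ij}$ separately [12, Theorem 5.3].

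**Lemma 7.1.** *The functions $Qf$ arising from $\mathcal A_L$ are uniformly bounded and equicontinuous on each compact set $Z\subset\bar D\times\mathbb R^n\times\mathbb R^{mn}$.*

*Proof.* By (7.2), these functions are locally uniformly bounded. Separate convexity then gives a common local Lipschitz constant in $\xi$.

Let $\phi$ realize the infimum (7.3) at a point of a fixed compact set, up to an error at most $1$. By (7.2), $\int|\xi+\nabla\phi|^p\,ds$ has a bound depending only on $L$ and that set. Use the same $\phi$ at $(s,y,\xi)$, apply (2.2), and let the error tend to zero. On each compact set this gives

$$Qf(s,y,\xi)\le Qf(t,x,\xi)+C'\omega(|t-s|+|x-y|),$$

with $C'$ independent of $f$. The two points may be exchanged. □

The next lemma is the usual relaxation construction.

**Lemma 7.2.** *Let $y$ be piecewise affine and let $\Delta\subset D$ be an open coordinate cube. There are $\phi^l\in W_0^{1,\infty}(\Delta;\mathbb R^n)$, tending uniformly to zero, such that*

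$$\limsup_l\int_\Delta f[y+\phi^l]\,dt\le\int_\Delta Qf[y]\,dt.$$

*Proof.* Divide $\Delta$ into $l^m$ equal cubes. Put $\phi^l=0$ on those where $y$ is not affine. Their total measure tends to zero, and $f[y]$ is bounded.

Let $P$ be any other cube, with center $t_P$. Choose a function which realizes (7.3) at $(t_P,y(t_P),\nabla y|_P)$ up to $1/l$. Fill $P$ with rescaled copies of it, so small that $|\phi^l|\le1/l$. By (7.2), the mean of $|\nabla y+\nabla\phi^l|^p$ over $P$ is bounded independently of $l$ and $P$. Thus (2.2) yields

$$\int_Pf[y+\phi^l]\,dt\le\big(Qf(t_P,y(t_P),\nabla y|_P)+o(1)\big)\operatorname{mes}P,$$

uniformly in $P$. Sum over $P$ and use the continuity of $Qf$. □

We also need a uniform form of the Lipschitz truncation of Acerbi and Fusco [1].

**Lemma 7.3.** *For each $\beta\in(0,1)$ there is $\Lambda>0$ with the following property. For each problem in $\mathcal A_L$ and each $x\in X_0$ there are a measurable set $E\subset D$ and a Lipschitz map $w:\bar D\to\mathbb R^n$ such that $|w|,|\nabla w|\le\Lambda$, $(w,\nabla w)=(x,\nabla x)$ a.e. on $D\setminus E$, and*

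$$\int_E(1+|w|^p+|\nabla w|^p)\,dt\le\beta,\qquad\int_D|w-x|^p\,dt\le\beta.$$

*Proof.* Extend $x|_D$, by reflection and cutoff, to $\tilde x\in W^{1,p}(\mathbb R^m;\mathbb R^n)$ of norm at most $C$. Let $\mathcal M$ be the Hardy–Littlewood maximal function of $|\tilde x|+|\nabla\tilde x|$. Since $1+1/L\le p\le L$, the maximal theorem gives

$$\int_1^\infty\lambda^p\operatorname{mes}\{\mathcal M>\lambda\}\,\frac{d\lambda}\lambda\le C_0,$$

with $C_0$ depending only on $m,n,L,D$. Hence, for any $\gamma\in(0,1)$, there is $\lambda\in[1,e^{2C_0/\gamma}]$ with $\lambda^p\operatorname{mes}\{\mathcal M>\lambda\}\le\gamma$.

By [1] or [16, Section 6.6], there is a Lipschitz map $w$ with $|w|,|\nabla w|\le C\lambda$ which agrees with $\tilde x$, together with its gradient, a.e. on $\{\mathcal M\le\lambda\}$. For $E=D\cap\{\mathcal M>\lambda\}$ we obtain

$$\int_E(1+|w|^p+|\nabla w|^p)\,dt\le C\gamma.$$

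The function $|x|^p$ has norm at most $C$ in $W^{1,1}(D)$, and hence in $L^{(m+1)/m}(D)$. Therefore $\int_E|x|^p\,dt\le C\gamma^{1/(m+1)}$. Choose $\gamma$ small in terms of $\beta$, and put $\Lambda=Ce^{2C_0/\gamma}$. □

## 8. Proof of Theorem 2.1

**Proposition 8.1.** *The family $\mathcal A_L$ satisfies (H).*

*Proof.* Let $\sigma,g_0,\tau$ be given. We use an integer $q\ge1$ and a number $0<\beta<\min\{1,\kappa\}$. Both will be chosen at the end, independently of the problem.

*Step 1: the finite set $Y$.* Choose equally spaced open cubes $D_0\subset D_1\subset\dots\subset D_q$, concentric with $D$, such that $\bar D_q\subset D$ and $\operatorname{mes}(D\setminus D_0)\le\kappa$. The innermost and outermost cubes are distinct and do not depend on $q$. Put $R_r=D_r\setminus D_{r-1}$. Take $\zeta_r\in C_0^\infty(D_r)$ with

$$0\le\zeta_r\le1,\qquad\zeta_r=1\text{ on }D_{r-1},\qquad|\nabla\zeta_r|\le Cq.$$

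Let $\mathcal D$ be the finite family consisting of $D$, the $D_r$ and the $R_r$.

Take $\Lambda$ from Lemma 7.3. Let $\chi:\mathbb R\to[0,1]$ be continuous, with $\chi=0$ on $(-\infty,a+b]$ and $\chi=1$ on $[a+2b,\infty)$. Let $\mathcal F$ consist of $\chi(\xi_{ij})$ and all the functions $Qf$, restricted to

$$Z=\bar D\times\{|x|\le\Lambda+1\}\times\{|\xi|\le\Lambda+1\}.$$

Denote by $W_\Lambda$ the set of Lipschitz maps on $\bar D$ with $|w|,|\nabla w|\le\Lambda$. On $W_{\Lambda+1}$ consider the metric

$$\varrho(w,y)=\sup_D|w-y|+\max_{\Delta\in\mathcal D}\,\sup_{F\in\mathcal F}\Big|\int_\Delta(F[w]-F[y])\,dt\Big|.$$

This metric space is totally bounded. For the first term, this is the Arzelà–Ascoli theorem. By Lemma 7.1 and the same theorem, $\mathcal F$ is totally bounded in $C(Z)$. So, up to any prescribed error, the second term is controlled by finitely many bounded real-valued functions of $w$.

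Each $w\in W_\Lambda$ is a $\varrho$-limit of piecewise affine elements of $W_{\Lambda+1}$. Indeed, dilate $w$ slightly, mollify it, and interpolate on fine regular triangulations. The resulting maps converge uniformly and their gradients converge in $L^1$, which implies $\varrho$-convergence by Lemma 7.1.

Consequently there is a finite set $Y'$ of piecewise affine maps such that each $w\in W_\Lambda$ satisfies $\varrho(w,y)\le\beta$ for some $y\in Y'$. Put $Y=\{y_i:y\in Y'\}$.

*Step 2: replacing a steep map by an element of $Y'$.* Take any problem in $\mathcal A_L$ with $\bar D\subset\Omega$, and any steep $x\in X_0$. Let $w$ be given by Lemma 7.3, and choose $y\in Y'$ with $\varrho(w,y)\le\beta$. For every $\Delta\in\mathcal D$,

$$\int_\Delta Qf[y]\,dt\le\int_\Delta f[w]\,dt+\beta\le\int_\Delta f[x]\,dt+(L+1)\beta.\tag{8.1}$$

Also,

$$\int_D|y-x|^p\,dt\le C\beta.\tag{8.2}$$

Using the element $\chi(\xi_{ij})$ of $\mathcal F$ and the bound $\operatorname{mes}E\le\beta$, we obtain

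$$\operatorname{mes}\{t\in D:\partial_jy_i>a+b\}\ge\int_D\chi(\partial_jy_i)\,dt\ge33\kappa-2\beta\ge31\kappa.\tag{8.3}$$

*Step 3: restoring the boundary values.* We use De Giorgi's slicing argument. Choose $r\in\{1,\dots,q\}$ such that

$$\int_{R_r}(1+|x|^p+|\nabla x|^p)\,dt\le C/q.$$

By (8.1) for $\Delta=R_r$ and the inequality $Qf\ge L^{-1}|\xi|^p$,

$$\int_{R_r}|\nabla y|^p\,dt\le C(q^{-1}+\beta).$$

The map $z=x+\zeta_r(y-x)$ belongs to $X$. It equals $y$ on $D_{r-1}$ and $x$ outside $D_r$. The last two estimates, together with (7.2) and (8.2), give

$$\int_{R_r}f[z]\,dt\le C(q^{-1}+q^L\beta).\tag{8.4}$$

Apply Lemma 7.2 to $y$ on $D_{r-1}$, extend $\phi^l$ by zero, and put $z^l=z+\phi^l\in X$. By (8.1) for $\Delta=D_{r-1}$, by (8.4), and since $f\ge0$,

$$\limsup_lI(z^l)\le I(x)+C(q^{-1}+q^L\beta).\tag{8.5}$$

Moreover, $z^l-z\to0$ uniformly and $z=y$ on $D_0$. By (8.3), the sequence $z^l$ follows $Y$. Finally, (8.2) gives $\|z-x\|_{L^1(D)}\le C\beta^{1/L}$.

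Choose first $q$ large and then $\beta$ small. By (8.5) and (7.1), we can arrange that

$$\limsup_lI_{g_0}(z^l)\le I_{g_0}(x)+\tau.$$

These choices depend neither on the problem nor on $x$. Applying the construction to $x=x^k$ proves (H). □

*Proof of Theorem 2.1.* Apply Theorem 5.1 to each $\mathcal A_L$, $L=2,3,\dots$. Let $\mathfrak F$ be the complement of the union of the exceptional sets.

Take $g\in\mathfrak F$, any data, and any minimizing sequence $x^k$ for (2.4). By (2.1) and the Poincaré inequality on $V$, the sequence is bounded in $W^{1,p}$. After adding a constant to $f$, the problem belongs to $\mathcal A_L$, and $\{x^k\}\subset X_0$, for all large $L$.

A subsequence converges weakly in $W^{1,p}$ to some $x\in\theta+V$. By Theorem 5.1 it converges in the norm of $W^{1,1}$. We may assume that $x^k\to x$ and $\nabla x^k\to\nabla x$ a.e. Then $\liminf_kf[x^k]\ge f[x]$ a.e., and $\int g[x^k]\,dt\to\int g[x]\,dt$. Fatou's lemma shows that $x$ is a solution and that $\int f[x^k]\,dt\to\int f[x]\,dt$.

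By dominated convergence, $(f[x]-f[x^k])^+\to0$ in $L^1$. Together with the convergence of the integrals, this gives $f[x^k]\to f[x]$ in $L^1$. By (7.2), the functions $|\nabla x^k|^p$ are equi-integrable. Vitali's theorem and the Poincaré inequality now give $x^k\to x$ in $W^{1,p}$. □

## 9. Proof of Theorem 4.1

**Lemma 9.1.** *In the setting of Section 4, let $(x^k,u^k)$ be admissible pairs. Suppose that $x^k\to x$ in $W^{1,1}$ and that $\liminf_k\int_\Omega f(t,x^k,u^k)\,dt<\infty$. Then there is $u$ such that $(x,u)$ is admissible and*

$$\int_\Omega f(t,x,u)\,dt\le\liminf_k\int_\Omega f(t,x^k,u^k)\,dt.$$

*Proof.* Pass to a subsequence along which the integrals tend to their lower limit and $(x^k,\nabla x^k)$ converges a.e. Put $\ell(t)=\liminf_kf(t,x^k(t),u^k(t))$. Since $f\ge-\psi_1$, Fatou's lemma shows that $\ell$ is integrable and that $\int\ell\,dt$ does not exceed that limit.

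For a.e. $t$, take a subsequence which realizes $\ell(t)$. By (iv), $u^k(t)$ has a limit point $v$ along it. The closedness of $M$, the continuity of $H$ and (ii) give

$$(t,x(t),v)\in M,\qquad H(t,x(t),v)=\nabla x(t),\qquad f(t,x(t),v)\le\ell(t).$$

The set of pairs $(t,v)$ satisfying these relations is measurable for the product of the Lebesgue and Borel $\sigma$-algebras, and almost all its sections are nonempty. By the von Neumann–Aumann theorem [7, Theorem III.22], it has a measurable selection $u$. The boundary conditions pass to the limit in $W^{1,1}$. □

*Proof of Theorem 4.1.* Let $X$ be the set of states of admissible pairs with finite cost. For $x\in X$, let $I(x)$ be the infimum of the cost, without $g$, over the corresponding controls. Then $I$ is bounded below. The states of a minimizing sequence of pairs form a minimizing sequence of $I_g$.

We first obtain convergence in measure by the standard penalization argument [13, 14, 17]. Put $\rho(x,y)=\int_\Omega\min\{1,|x-y|\}\,dt$. For $\gamma>0$, let $\mathcal E_\gamma$ be the set of $g$ for which some minimizing sequence has $\limsup_{k,l\to\infty}\rho(x^k,x^l)>8\gamma$.

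Given $g_0$ and $\epsilon>0$, choose $y\in X$ with $I_{g_0}(y)\le\inf I_{g_0}+\epsilon\gamma$. Choose a continuous $\tilde y:\mathbb R^m\to\mathbb R^n$ with $\rho(y,\tilde y)\le\gamma$, and set

$$g_1(t,x)=g_0(t,x)+\epsilon\min\{1,|x-\tilde y(t)|\}.$$

If $\|g-g_1\|\le\epsilon\gamma/(2\operatorname{mes}\Omega)$ and $I_g(x)\le\inf I_g+\epsilon\gamma$, then

$$I_{g_0}(x)+\epsilon\rho(x,\tilde y)=I_{g_1}(x)\le I_{g_1}(y)+2\epsilon\gamma\le I_{g_0}(x)+4\epsilon\gamma.$$

Thus $\rho(x,\tilde y)\le4\gamma$, and so $g\notin\mathcal E_\gamma$. Hence $\mathcal E_\gamma$ is porous.

Let $g$ lie outside all the sets $\mathcal E_{1/r}$, $r=1,2,\dots$, and outside the exceptional set of Corollary 5.2. For any minimizing sequence $(x^k,u^k)$, the states converge in measure to a map $\bar x$. Interlacing two sequences shows that $\bar x$ does not depend on the sequence.

By (iii), for every measurable $E\subset\Omega$ and every $\epsilon>0$,

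$$\int_E|\nabla x^k|\,dt\le\int_E\psi_\epsilon\,dt+\epsilon\int_\Omega\big[f(t,x^k,u^k)+\psi_1\big]\,dt.$$

Hence the gradients are bounded in $L^1$ and equi-integrable. If $m=1$, the states are equicontinuous and therefore converge uniformly. If $m>1$, they converge in $L^1$, by the compact embedding of $W_0^{1,1}$ into $L^1$. In both cases, the Dunford–Pettis theorem gives $x^k\rightharpoonup\bar x$ in $W^{1,1}$.

Corollary 5.2 gives convergence in norm. Lemma 9.1, together with the lower semicontinuity of $\eta$ when $m=1$, provides an optimal control $\bar u$. □

## 10. Proofs of Theorems 3.1 and 3.2

Here $m=1$. In both proofs we use families of problems for which $[T_1,T_2]\subset[-L,L]$, and all curves that occur in the constructions are bounded by $L$.

Given a test, divide the interval $D$ into equal intervals $J$ of small length $\delta$. Put $\bar a=a+3b/2$ and

$$Y=\Big\{t\mapsto\bar at+s:\ s\in\tfrac{b\delta}{16}\mathbb Z,\ |s|\le L+|\bar a|L\Big\}.\tag{10.1}$$

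Let steep curves $x^k$ converge weakly to a flat curve $x$. By (5.1), the intervals $J$ on which the mean of $x_i'$ is at least $a+b$ have total length at most $\kappa$. For large $k$, the curve $w=x^k$ therefore satisfies

$$\frac1\delta\int_Jw_i'\,dt<a+b\tag{10.2}$$

on all the other intervals. Put $E_J=\{t\in J:w_i'(t)>a+2b\}$. Call $J$ *good* if (10.2) holds and $\operatorname{mes}E_J>0$. By (5.2),

$$\sum_{J\text{ good}}\operatorname{mes}E_J\ge32\kappa.\tag{10.3}$$

*Proof of Theorem 3.1.* Let $X$ be the set of curves with the given endpoints for which $I(x)=\int h(x')\,dt$ is finite. Let

$$X_0=\{x\in X:\|x\|_{L^\infty}+\|x'\|_{L^1}\le L\}.$$

We check (H) for the family of all such problems with $[T_1,T_2]\subset[-L,L]$.

On a good interval $J$ we have

$$\int_{E_J}(w_i'-\bar a)\,dt>0,\qquad\int_J(w_i'-\bar a)\,dt<-b\delta/2.$$

Enlarging $E_J$ continuously, we find $E$ with $E_J\subset E\subset J$ and $\int_E(w_i'-\bar a)\,dt=0$. Let $\xi^+$ and $\xi^-$ be the means of $w'$ over $E$ and $J\setminus E$. Then

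$$\xi_i^+=\bar a,\qquad(\xi_i^--\bar a)\operatorname{mes}(J\setminus E)<-b\delta/2.$$

Define $z$ on $J$ as follows. Start from the value of $w$ at the left endpoint. Move with velocity $\xi^-$ until $z_i(t)-\bar at\in(b\delta/16)\mathbb Z$; this takes time at most $\operatorname{mes}(J\setminus E)$. Then move with velocity $\xi^+$ for time $\operatorname{mes}E$, and finish with velocity $\xi^-$. The curve ends at the same point as $w$. Outside the good intervals put $z=w$.

We have $|z|\le L$ and $\|z-w\|_{L^1}\le2L\delta$. By (10.3), $z_i$ satisfies (5.3).

On each piece with velocity $\xi^+$, replace that velocity by $l$ periods of a function having the same normalized distribution as $w'|_E$. Do the same for $\xi^-$, using $w'|_{J\setminus E}$. The resulting curves $z^l$ have the same endpoints as $w$, converge uniformly to $z$, and satisfy $I(z^l)=I(w)$. By (7.1), hypothesis (H) holds if $\delta$ is small.

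Apply Theorem 5.1 for $L=1,2,\dots$. By superlinearity, any minimizing sequence has a subsequence which lies in $X_0$ for large $L$ and converges weakly in $W^{1,1}$. This subsequence converges in norm, and its limit is a solution by Fatou's lemma. □

*Proof of Theorem 3.2.* Let $X=X_0$ be the set of trajectories. Let $I(x)$ be the infimum of the cost, without $g$, over the controls which generate $x$. Consider the family of problems such that:

- $[T_1,T_2]\subset[-L,L]$, and all trajectories satisfy $|x|\le L-1$;
- on $\{|x|\le L\}$ we have $|H|,|f|\le L$, and $H,f,\eta$ have Lipschitz constant at most $L$ in $(t,x)$.

By Gronwall's inequality, every problem (3.2) belongs to this family for large $L$. After composing the data with the projection onto $\{|x|\le L\}$, we may assume that these bounds hold for all $x$. Below, $C$ depends only on $L$.

A *relaxed control* is a measurable family $(\mu_t)$ of probability measures on $U$. Its trajectory and cost are defined by averaging $H$ and $f$ against $\mu_t$. By the chattering theorem [21, Chapter IV], for every relaxed control there are ordinary controls whose trajectories converge uniformly to its trajectory and whose costs converge to its cost. In particular, relaxed trajectories are bounded by $L$.

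Choose a control $v$ which generates $w$ and has cost at most $I(w)+\delta$. For a good interval $J$, let $\mu_J^0$ and $\mu_J^+$ be the normalized distributions of $v$ on $J$ and on $E_J$. We will construct a relaxed control which coincides with $v$ outside the good intervals and satisfies

$$\int_J\mu_t\,dt=\delta\mu_J^0\quad\text{for each good }J.\tag{10.4}$$

Let $z$ be the trajectory of any such control. On an interval $J=[t_0,t_0+\delta]$ of the partition, freeze $(t,x)$ at the left endpoint in the equations for $z$ and $w$. Since the two controls have the same distribution on $J$,

$$|(z-w)(t_0+\delta)|\le(1+L\delta)|(z-w)(t_0)|+C\delta^2.$$

Gronwall's inequality gives $|z-w|\le C\delta$ on $[T_1,T_2]$. The same freezing argument shows that the two costs differ by at most $C\delta$. The bound on $(z-w)(t_0)$ uses (10.4) only for the earlier intervals, so we may construct the control from left to right.

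Let $J$ be good and suppose that $z(t_0)$ has been defined. Let $H^0$ and $H^+$ be the averages of $H$ against $\mu_J^0$ and $\mu_J^+$. If $\delta$ is small in terms of $L$ and $b$, then (10.2) and the definition of $E_J$ give

$$H_i^0\le\bar a-b/4,\qquad H_i^+\ge\bar a+b/4\quad\text{on }J\times\{x:|x-z(t_0)|\le2L\delta\}.$$

Every trajectory from $z(t_0)$ remains in this cylinder during $J$. We proceed in three stages.

First use $\mu_J^0$ until $z_i(t)-\bar at\in(b\delta/16)\mathbb Z$. This quantity decreases at rate at least $b/4$, so the stage lasts at most $\delta/4$.

Next, for time $\frac14\operatorname{mes}E_J$, use the feedback

$$\mu_t=\lambda\mu_J^++(1-\lambda)\mu_J^0,\qquad\lambda=\frac{\bar a-H_i^0(t,z)}{H_i^+(t,z)-H_i^0(t,z)}\in[0,1].$$

The resulting differential equation has a Lipschitz right-hand side on the cylinder, and its solution satisfies $z_i'=\bar a$.

Since $(\operatorname{mes}E_J)\mu_J^+\le\delta\mu_J^0$, the integral of $\mu_t$ over these two stages is at most $\frac34\delta\mu_J^0$. Subtract this integral from $\delta\mu_J^0$. The difference is a nonnegative measure whose mass equals the remaining time in $J$. Use its normalization for that time. This gives (10.4).

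By (10.3), the second stages have total length at least $8\kappa$. Hence $z_i$ satisfies (5.3). The chattering theorem supplies trajectories $z^l\in X$ which follow $Y$ and satisfy $\limsup_lI(z^l)\le I(w)+C\delta$. By (7.1), hypothesis (H) holds for small $\delta$.

Apply Theorem 5.1 for every $L$. The states of a minimizing sequence are uniformly bounded and uniformly Lipschitz. Thus a subsequence converges weakly in $W^{1,1}$, and therefore in norm. Lemma 9.1, with $M=(T_1,T_2)\times\{|x|\le L\}\times U$, supplies an optimal control for the limit. □

## 11. Examples

**Example 11.1 (the potentials cannot be Lipschitz in the state when $m\ge2$).** Let $\Omega=(0,1)^m$ with $m\ge2$, and take zero Dirichlet data. Denote by $\xi'$ the vector of all entries of $\xi$ except $\xi_{11}$, and put

$$f(\xi)=(|\xi_{11}|-1)^2+|\xi'|^2+K|\xi'|.$$

Suppose that $g$ has Lipschitz constant at most $K$ in $x$. Since $\int|x|\,dt\le\int|\partial_2x|\,dt$,

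$$I_g(x)-\int_\Omega g(t,0)\,dt\ge\int_\Omega\big[(|\partial_1x_1|-1)^2+|\partial_2x|^2\big]\,dt>0.$$

The last inequality is strict because $\partial_2x=0$ forces $x=0$. On the other hand, write $t=(t_1,t')$ and take

$$x_1^k(t)=\operatorname{dist}(t_1,k^{-1}\mathbb Z)\,\min\{1,\sqrt k\operatorname{dist}(t',\partial(0,1)^{m-1})\},$$

with the other components equal to zero. Then $I_g(x^k)\to\int_\Omega g(t,0)\,dt$, so there is no solution.

Thus, for $m\ge2$, no element of $\mathfrak F$ is Lipschitz in $x$ uniformly in $t$. Theorems 2.1 and 4.1 both fail if $\mathfrak G$ is replaced by a space of potentials with the $C^1$ norm.

In the remaining examples $m=n=1$, and $\omega$ is given by (2.3). Let $f_0(x,\xi)=(|\xi|-1)^2+x^2$. With zero endpoints, this integrand has no minimizer.

**Example 11.2 (a modulus must be prescribed).** For any $g\in\mathfrak G$, the integrand $f=f_0-g$ is continuous and satisfies (2.1), yet (2.4) has no solution. So (2.2) cannot be replaced by continuity. For the same reason, the exceptional set in Theorem 4.1 must depend on the problem.

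**Example 11.3 (the dependence on $t$ is necessary).** Let $g=g(x)$, and let $x_0$ minimize $x^2+g(x)$. Take $f=f_0+(x-x_0)^2$, with both endpoints equal to $x_0$. Comparison with sawtooth curves shows that a solution would have to satisfy both $x\equiv x_0$ and $|x'|=1$. Hence $g\notin\mathfrak F$.

**Example 11.4 (the exceptional set is not Haar null).** For a nonempty compact set $\mathcal K\subset\mathfrak G$, put

$$g_0(t,x)=\max_{g\in\mathcal K}|g(t,x)-g(t,0)|.$$

Then $g_0\in\mathfrak G$, and for each $g\in\mathcal K$ the function $(g_0+g)(t,\cdot)$ is minimal at $x=0$. The problem with integrand $f_0+g_0+g$ and zero endpoints therefore has no solution. So $\mathfrak G\setminus\mathfrak F$, although $\sigma$-porous, contains a translate of every compact set.

The finite set in Proposition 8.1 comes from a compactness argument, so the proof gives no modulus of continuity for the potentials. We do not know whether, for $m,n\ge2$, a Hölder continuous potential can give existence for all integrands $f(\xi)$ satisfying (2.1).
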